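\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{An exponential gap between the commutation index and the independence number of a set of Pauli operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For all large $n$ we show that there are $N=2^{\Omega(n)}$ Pauli operators on $n$ qubits, at most $O(n)$ of which commute pairwise, and a state in which each has expectation at least $N^{-5/11}$ in absolute value. Hence the Lov\'asz theta function in the uncertainty relation behind the tolerant stabilizer tester of Bao, van Dordrecht \& Helsen \cite{BDH} cannot be replaced by any subexponential function of the independence number. We also show that the largest mass which the characteristic distribution of a pure state puts on a Lagrangian subspace can be polynomially smaller than the eighth power of its Gowers norm. Both results rest on an entropy bound for product weights on Lagrangian subspaces.
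\end{abstract}

\section{Introduction}
Suppose that many Pauli operators have large expectation in the same state. Must many of them commute? For a set $A$ of Pauli operators, let $\alpha(A)$ be the size of its largest commuting subset, which is the independence number of its anti-commutation graph $\Gamma_A$. Its \emph{commutation index} is
\begin{equation}
\beta(A)=\max_{\ket\psi}\sum_{P\in A}\bra\psi P\ket\psi^2 .
\end{equation}
Stabilizer states show that $\beta(A)\ge\alpha(A)$. In the other direction there is the generalized uncertainty relation $\beta(A)\le\vartheta(\Gamma_A)$, where $\vartheta$ is the Lov\'asz theta function \cite{HO,GHG,BDH}.

Bao, van Dordrecht \& Helsen \cite{BDH} used this relation to prove that stabilizer states can be tolerantly tested with a polynomial gap (see also \cite{AD,ABD,MT}). They show that a state with Bell difference sampling statistic $\gamma$ has stabilizer fidelity $\Omega(\gamma^{112})$. The relation is applied to a subspace of Pauli operators, where $\vartheta$ and $\alpha$ coincide. The large exponent comes from the additive combinatorics needed to reach a subspace, and they leave open whether this step can be avoided. A weighted form of $\beta\le\alpha$ for arbitrary sets would remove it and lower the exponent to $1$ (see Section~\ref{sec:weyl}).

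The exact inequality $\beta\le\alpha$ is known to fail. Xu, Schwonnek \& Winter \cite{XSW} found that the complement of the $7$-cycle has $\alpha=2$ and $\beta\approx2.094$, and its lexicographic powers have $\beta\approx\alpha^{1.07}$. In these examples $\beta/\alpha$ grows only polynomially with the number of qubits $n$. To our knowledge, bounds such as $\beta\le\alpha^2$ or $\beta\le\mathrm{poly}(n)\,\alpha$ had not been excluded. We show that the gap can be \emph{exponential}, in both $\alpha$ and $n$.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ with the following property. For every sufficiently large $n$ there exist an $n$-qubit pure state $\ket\psi$ and a set $A$ of $N\ge2^{cn}$ Pauli operators such that
\begin{equation}
\alpha(A)\le Cn\qquad\text{and}\qquad|\bra\psi P\ket\psi|\ge N^{-5/11}\quad\text{for all }P\in A.
\end{equation}
In particular, $\beta(A)\ge N^{1/11}\ge2^{c\,\alpha(A)/(11C)}$.
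\end{theorem}

\noindent The growth in $n$ is optimal up to the constants: one always has $\beta(A)\le2^n$, and a set of size $2^{\Omega(n)}$ always has $\alpha(A)=\Omega(n)$ (Fact~\ref{fact:ramsey}). In terms of Hamiltonians, the theorem gives a signed sum of $N$ Pauli operators with norm at least $N^{6/11}$, in which every stabilizer state has energy $O(\log N)$.

King, Gosset, Kothari \& Babbush \cite{KGKB} conjectured that the Pauli operators with expectation at least $\epsilon$ in absolute value have an anti-commutation graph of fractional chromatic number $O(\epsilon^{-2})$. Stempin, Llorens \& Huber \cite{SLH} refuted this by amplifying any graph with $\beta>\alpha$. Powers of the seven-vertex example give an exponent of about $2.08$. Our examples have fractional chromatic number at least $2^{\Omega(n)}\epsilon^{-11/5}$, so the conjecture fails even if a factor $2^{o(n)}$ is allowed.

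Our second result concerns the quantity that \cite{BDH} bound from below on their way to the fidelity, namely the mass of the characteristic distribution $p_\psi$ on a Lagrangian subspace. Let $u(\psi)=2^{-n}\sum_P\bra\psi P\ket\psi^4$. This is the eighth power of the Gowers-$3$ norm of $\ket\psi$, and it satisfies $u^2\le\gamma\le u$ \cite{AD}. For large $n$, the argument of \cite{BDH} therefore finds a Lagrangian subspace of mass $\Omega(u^{224})$. This exponent cannot be brought down to $1$, or arbitrarily close to it.

\begin{theorem}\label{thm:mass}
There are a constant $c>0$ and pure states $\ket{\psi_1},\ket{\psi_2},\dots$ with $u(\psi_m)\to0$ such that every Lagrangian subspace $L$ satisfies
\begin{equation}
\sum_{x\in L}p_{\psi_m}(x)\le u(\psi_m)^{1+c}.
\end{equation}
\end{theorem}

\noindent The natural way to enlarge a small violation is to take tensor powers. The difficulty is that commuting sets in a tensor power need not be products: for instance, all operators $P\otimes P$ commute. In Section~\ref{sec:product} we bound the product weight of every commuting set by a quantity computed on a single factor. The bound is nearly exact when most factors carry the identity. In Section~\ref{sec:seed} we find a violation in a random state on forty qubits, and in Section~\ref{sec:main} we combine the two. Theorem~\ref{thm:mass} is proved in Appendix~\ref{app:mass}.\\

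\noindent\textbf{Remark:} These results limit the uncertainty relation and the Lagrangian mass bound. They do not bound the stabilizer fidelity from above, and they leave open whether the fidelity is always at least $\gamma$.

\section{Preliminaries}
We fix notation and collect the standard facts that we need. All logarithms are natural.

\subsection{Weyl operators and distributions}\label{sec:weyl}
We index the unsigned Hermitian Pauli operators (Weyl operators) on $n$ qubits as $W_x$ with $x\in\F_2^{2n}$, and identify a set of operators with its set of indices. We have $\Tr(W_xW_y)=2^n\delta_{xy}$ and $W_xW_y=(-1)^{[x,y]}W_yW_x$, where $[\cdot,\cdot]$ is the standard symplectic form. The symplectic complement of a subspace $U$ is written $U^\perp$, and $|U||U^\perp|=4^n$. We call $U$ \emph{isotropic} if $U\subseteq U^\perp$ and \emph{Lagrangian} if $U=U^\perp$.

\begin{fact}\label{fact:lag}
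Every commuting set of Weyl operators lies in a Lagrangian subspace. The number of Lagrangian subspaces of $\F_2^{2n}$ is $\prod_{i=1}^n(2^i+1)\le3\cdot2^{n(n+1)/2}$.
\end{fact}

A \emph{weight} is a function $w:\F_2^{2n}\to\R_{\ge0}$. We write $w(S)=\sum_{x\in S}w(x)$ and
\begin{equation}
\alpha(w)=\max_{L\text{ Lagrangian}}w(L).
\end{equation}
If $w$ is the indicator of $A$, this is $\alpha(A)$.

For a pure state $\ket\psi$ put $r_\psi(x)=\bra\psi W_x\ket\psi\in[-1,1]$. Since $\sum_xr_\psi(x)^2=2^n$, the function $p_\psi=2^{-n}r_\psi^2$ is a probability distribution, called the characteristic distribution. If $x,y$ are independent samples from $p_\psi$, the two quantities in the introduction are
\begin{equation}
u(\psi)=\E\big[r_\psi(x)^2\big],\qquad\gamma(\psi)=\E\big[r_\psi(x+y)^2\big].
\end{equation}
The stabilizer fidelity of $\ket\psi$ is at least $\alpha(p_\psi)$ \cite{GNW,BDH}.

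For an exponent $\kappa>0$ we will study the candidate uncertainty relation
\begin{equation}\label{eq:UR}
\sum_xw(x)\,|r_\psi(x)|^\kappa\le\alpha(w).
\end{equation}
With $\kappa=2$ and $w=p_\psi$ it reads $u(\psi)\le\alpha(p_\psi)$. This is the shortcut to exponent $1$ mentioned in the introduction.

\subsection{Graph theoretic notions}
The graph $\Gamma_A$ has vertex set $A$, with $x$ and $y$ adjacent when $[x,y]=1$. By linear programming duality, its fractional chromatic number is
\begin{equation}\label{eq:chif}
\chi_f(A)=\max_w\frac{w(A)}{\alpha(w)},
\end{equation}
where $w$ ranges over the nonzero weights supported on $A$. We write $B_\epsilon(\psi)=\{x:|r_\psi(x)|\ge\epsilon\}$.

At most $2n+1$ Weyl operators on $n$ qubits can anti-commute pairwise. The Erd\H{o}s--Szekeres bound on Ramsey numbers thus gives the following.

\begin{fact}\label{fact:ramsey}
Every $A\subseteq\F_2^{2n}$ satisfies $|A|\le\binom{2n+1+\alpha(A)}{\alpha(A)}$. In particular, $\alpha(A)=o(n)$ implies $|A|\le2^{o(n)}$.
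\end{fact}

\section{A product bound for Lagrangian subspaces}\label{sec:product}
Consider $m$ blocks of $b$ qubits each. A Weyl operator is then indexed by $x=(x_1,\dots,x_m)$ with $x_j\in\F_2^{2b}$, and $[x,y]=\sum_j[x_j,y_j]$. A weight $f$ on $\F_2^{2b}$ gives a product weight $f^{\otimes m}(x)=\prod_jf(x_j)$. In general $\alpha(f^{\otimes m})$ can be much larger than $\alpha(f)^m$, so we introduce a relaxation of $\alpha(f)$.

\begin{definition}
Let $f$ be a weight on $\F_2^{2b}$ and let $U\subseteq\F_2^{2b}$ be any subspace. Let $M_U(f)$ be the matrix whose rows are the cosets $S$ of $U$, whose columns are the cosets $S'$ of $U^\perp$, and whose $(S,S')$ entry is $f(S\cap S')$. We define
\begin{equation}
\sigma(f)=\max_U\|M_U(f)\|,
\end{equation}
where $\|\cdot\|$ is the operator norm.
\end{definition}

The function $\sigma$ is subadditive and homogeneous of degree one. Since $M_U(f)$ has nonnegative entries,
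\begin{equation}\label{eq:var}
\|M_U(f)\|=\max_{\pi,\pi'}\sum_xf(x)\sqrt{\pi(x+U)\,\pi'(x+U^\perp)},
\end{equation}
where $\pi$ and $\pi'$ range over probability distributions on the cosets of $U$ and of $U^\perp$.

The next proof averages the entropy chain rule over two opposite orders. The same device gives the superadditivity of squashed entanglement \cite{CW}.

\begin{lemma}[Product bound]\label{lem:product}
For every weight $f$ on $\F_2^{2b}$ and every $m\ge1$, we have $\alpha(f^{\otimes m})\le\sigma(f)^m$.
\end{lemma}
\begin{proof}
Let $L$ be a Lagrangian subspace with $Z=f^{\otimes m}(L)>0$. Let $X=(X_1,\dots,X_m)$ take each value $x\in L$ with probability $f^{\otimes m}(x)/Z$. Writing $H$ for Shannon entropy, we have
\begin{equation}\label{eq:gibbs}
\log Z=H(X)+\sum_{j=1}^m\E\log f(X_j).
\end{equation}
For each $j$ define the subspace
\begin{equation}
U_j=\{x_j:\ x\in L,\ x_1=\dots=x_{j-1}=0\}.
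\end{equation}
If two elements of $L$ agree before block $j$, their $j$th blocks differ by an element of $U_j$. So the coset $X_j+U_j$ is a function of $X_{<j}$.

Next, suppose that $y\in L$ vanishes after block $j$. For every $x\in L$ that vanishes before block $j$, isotropy gives $[x_j,y_j]=[x,y]=0$. Hence $y_j\in U_j^\perp$, and the coset $X_j+U_j^\perp$ is a function of $X_{>j}$. These two observations give
\begin{align}
H(X_j\mid X_{<j})&\le H(X_j\mid X_j+U_j)=H(X_j)-H(X_j+U_j),\\
H(X_j\mid X_{>j})&\le H(X_j\mid X_j+U_j^\perp)=H(X_j)-H(X_j+U_j^\perp).
\end{align}
Each left-hand side sums over $j$ to $H(X)$. Averaging the two bounds in \eqref{eq:gibbs}, we get
\begin{equation}
\log Z\le\sum_{j=1}^m\Big(\E\log f(X_j)+H(X_j)-\tfrac12H(X_j+U_j)-\tfrac12H(X_j+U_j^\perp)\Big).
\end{equation}
Fix $j$, and let $\nu,\pi,\pi'$ be the laws of $X_j$, $X_j+U_j$ and $X_j+U_j^\perp$. By Jensen's inequality, the $j$th term is
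\begin{equation}
\E\log\frac{f(X_j)\sqrt{\pi(X_j+U_j)\,\pi'(X_j+U_j^\perp)}}{\nu(X_j)}
\le\log\sum_xf(x)\sqrt{\pi(x+U_j)\,\pi'(x+U_j^\perp)}.
\end{equation}
By \eqref{eq:var} this is at most $\log\sigma(f)$.
\end{proof}

For weights concentrated near the identity, $\sigma$ and $\alpha$ agree to first order. Let $\delta_0$ be the indicator of the origin.

\begin{lemma}[Dilution]\label{lem:dilute}
Let $w$ be a probability distribution on $\F_2^{2b}$ and let $t>0$. Then
\begin{equation}
\sigma(\delta_0+tw)^2\le\big(1+t\alpha(w)\big)^2+t^2.
\end{equation}
\end{lemma}
\begin{proof}
Fix $U$. The entry of $M_U(\delta_0+tw)$ in position $(U,U^\perp)$ is $1+tw(U\cap U^\perp)$. The subspace $U\cap U^\perp$ is isotropic, so this entry is at most $1+t\alpha(w)$. The other entries are nonnegative and sum to at most $t$, so their squares sum to at most $t^2$. The claim follows because the operator norm is at most the Frobenius norm.
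\end{proof}

\section{A violation on forty qubits}\label{sec:seed}
In this section we show that \eqref{eq:UR} fails for $\kappa=11/5$. The Pauli expectations of a random state in dimension $D$ are approximately Gaussian with variance $1/D$. We put our weight on those lying about five standard deviations above the mean. There are too few Lagrangian subspaces for any of them to collect much more than its share of this weight.

\begin{proposition}\label{prop:seed}
There exist a $40$-qubit pure state $\ket\phi$ and a weight $w$ on $\F_2^{80}$ such that
\begin{equation}
\alpha(w)<40000\qquad\text{and}\qquad\sum_xw(x)\,|r_\phi(x)|^{11/5}>41000.
\end{equation}
\end{proposition}

Throughout the section, $D=2^{40}$ and $\ket\phi$ is a Haar-random unit vector in $\mathbb{C}^D$. We set $w(0)=0$, and for $x\ne0$ we set
\begin{equation}
z_x=\sqrt D\,r_\phi(x),\qquad w(x)=\min\{1,e^{5z_x-30}\}.
\end{equation}
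We first bound $\alpha(w)$. The tail estimate uses symmetric polynomials, following Schmidt, Siegel \& Srinivasan \cite{SSS}.

\begin{lemma}\label{lem:upper}
We have $\PP[\alpha(w)\ge40000]\le e^{-30}$.
\end{lemma}
\begin{proof}
Fix a Lagrangian subspace $L$, let $k=3000$, and let $x_1,\dots,x_k$ be distinct nonzero elements of $L$. Let $a_1,\dots,a_D$ be the eigenvalues of $5D^{-1/2}\sum_iW_{x_i}$. Trace orthogonality and the triangle inequality give
\begin{equation}
\sum_sa_s=0,\qquad\sum_sa_s^2=25k,\qquad|a_s|\le5k/2^{20}<0.0144.
\end{equation}
If $\phi_s$ are the coordinates of $\ket\phi$ in a corresponding orthonormal eigenbasis, then $5\sum_iz_{x_i}=D\sum_sa_s|\phi_s|^2$.

Let $T$ be independent of $\ket\phi$, with the Gamma distribution of shape $D$ and scale $1$. Then $\E T=D$, and the variables $T|\phi_s|^2$ are independent exponentials of mean $1$. Jensen's inequality in $T$ gives
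\begin{equation}
\E\exp\Big(5\sum_iz_{x_i}\Big)\le\E\exp\Big(T\sum_sa_s|\phi_s|^2\Big)=\prod_s\frac1{1-a_s}\le e^{12.625k}.
\end{equation}
In the last step we used $-\log(1-a)\le a+0.505a^2$ for $|a|\le0.0144$. It follows that
\begin{equation}
\E\prod_{i=1}^kw(x_i)\le e^{-17.375k}.
\end{equation}
Let $Y$ be the sum of $\prod_iw(x_i)$ over all ordered $k$-tuples of distinct nonzero elements of $L$. Since $|L|=D$ and $De^{-17.375}<31300$, we have $\E Y\le31300^k$.

Now suppose that $w(L)\ge40000$. All weights are at most $1$, so deleting $j$ points from $L$ leaves weight at least $40000-j$. Summing over one entry of the tuple at a time, we get
\begin{equation}
Y\ge\prod_{j=0}^{k-1}(40000-j)\ge(40000\cdot37000)^{k/2}\ge38400^k,
\end{equation}
where the second inequality pairs the factors with indices $j$ and $k-1-j$. As $38400/31300>e^{0.2}$, Markov's inequality gives $\PP[w(L)\ge40000]\le e^{-600}$. By Fact~\ref{fact:lag} there are at most $3\cdot2^{820}<e^{570}$ Lagrangian subspaces, and a union bound finishes the proof.
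\end{proof}

\begin{lemma}\label{lem:lower}
We have $\E\sum_xw(x)|r_\phi(x)|^{11/5}>42000$.
\end{lemma}
\begin{proof}
Fix $x\ne0$. Both eigenspaces of $W_x$ have dimension $D/2$, so $(1+r_\phi(x))/2$ has the $\mathrm{Beta}(D/2,D/2)$ distribution. Thus $z_x$ has density proportional to $(1-z^2/D)^{D/2-1}$ on $[-\sqrt D,\sqrt D]$. This function is at most $e^{-(1-2/D)z^2/2}$, so its integral is at most $\sqrt{2\pi/(1-2/D)}$. On $[0,6]$ it is at least $e^{-z^2/2-z^4/(2D)}$. Hence the density of $z_x$ on $[0,6]$ is at least $0.99\,\varphi(z)$, where $\varphi$ is the standard normal density. Completing the square gives
\begin{equation}\label{eq:tilt}
\E\big[w(x)|z_x|^{11/5}\big]\ge0.99\,e^{-17.5}\int_0^6z^{11/5}\varphi(z-5)\,dz.
\end{equation}
The measure $\varphi(z-5)\,dz$ on $[0,6]$ has total mass $I>0.84$. After normalization its mean is
\begin{equation}
5-\frac{\varphi(1)-\varphi(5)}{I}>5-\frac{0.242}{0.84}>4.7.
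\end{equation}
By Jensen's inequality, the integral in \eqref{eq:tilt} is at least $0.84\cdot4.7^{11/5}>25$. We now sum over $x\ne0$, using $|r_\phi(x)|^{11/5}=D^{-11/10}|z_x|^{11/5}$, $D^{1/10}=16$ and $De^{-17.5}>27600$. This gives
\begin{equation}
\E\sum_xw(x)|r_\phi(x)|^{11/5}\ge(1-D^{-2})\cdot\frac{27600\cdot0.99\cdot25}{16}>42000.
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seed}]
The sum in Lemma~\ref{lem:lower} never exceeds $\sum_xr_\phi(x)^2=D$. By Lemma~\ref{lem:upper}, the event $\alpha(w)\ge40000$ therefore contributes at most $De^{-30}<1$ to its expectation. So the sum exceeds $41000$ for some $\ket\phi$ outside this event.
\end{proof}

\section{An exponential separation}\label{sec:main}
We now show that any one violation of \eqref{eq:UR} can be made exponentially large, on a set with only linearly many commuting operators. We dilute the weight, take a tensor power, and sample from it. The sampling step follows the randomized graph products of Berman \& Schnitger \cite{BS}, which Feige \cite{Feige} used to separate $\vartheta$ from $\alpha$.

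\begin{theorem}[Amplification]\label{thm:amp}
Let $\kappa>0$, and suppose that \eqref{eq:UR} fails for some pure state and some weight. Then there are constants $c,C>0$ such that, for every sufficiently large $n$, there exist an $n$-qubit pure state $\ket\psi$, a number $\epsilon\in(0,1]$ and a set $A\subseteq B_\epsilon(\psi)$ with
\begin{equation}
|A|\ge2^{cn}\epsilon^{-\kappa}\qquad\text{and}\qquad\alpha(A)\le Cn.
\end{equation}
\end{theorem}
\begin{proof}
Let the $b$-qubit state $\ket\phi$ and the weight $w$ violate \eqref{eq:UR}. We rescale $w$ to be a probability distribution, and put
\begin{equation}
a=\alpha(w),\qquad t=\sum_xw(x)|r_\phi(x)|^\kappa-a>0,\qquad\mu=\frac{\delta_0+tw}{1+t}.
\end{equation}
Let $s=\sigma(\mu)>0$ and $\lambda=\sum_x\mu(x)|r_\phi(x)|^\kappa\le1$. Since $r_\phi(0)=1$, we have $(1+t)\lambda=1+ta+t^2$. By Lemma~\ref{lem:dilute},
\begin{equation}
(1+t)^2s^2\le(1+ta)^2+t^2<(1+ta+t^2)^2=(1+t)^2\lambda^2.
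\end{equation}
Thus $\rho=\sqrt{\lambda/s}$ satisfies $\rho>1$ and $s\rho<1$. None of these numbers depends on $n$.

Let $m=\lfloor n/b\rfloor$ and $\ket\psi=\ket\phi^{\otimes m}$. We work on these $bm$ qubits. At the end we pad the state with copies of $\ket0$ and the operators with identities, which changes neither expectations nor commutation relations.

Let $X$ be drawn from $\mu^{\otimes m}$. By Lemma~\ref{lem:product}, every Lagrangian subspace $L$ satisfies
\begin{equation}\label{eq:small}
\PP[X\in L]\le s^m.
\end{equation}
On the other hand, $r_\psi(X)=\prod_jr_\phi(X_j)$, so $\E|r_\psi(X)|^\kappa=\lambda^m$. This product depends only on how often each element of $\F_2^{2b}$ occurs in $X$, so it takes at most $R=(m+1)^{4^b}$ values. Hence there is an $\epsilon\in(0,1]$ for which
\begin{equation}
\theta:=\PP\big[|r_\psi(X)|=\epsilon\big]\ge\frac{\lambda^m\epsilon^{-\kappa}}{R}.
\end{equation}

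Now draw $K=\lfloor(s\rho)^{-m}\rfloor$ independent copies of $X$. By \eqref{eq:small}, a given Lagrangian subspace contains at least $k$ of them with probability at most $(Ks^m)^k\le\rho^{-mk}$. We take $k=Cn$ for an integer $C\ge2b/\log\rho$. For large $n$ we have $m\ge n/(2b)$, so this probability is at most $e^{-n^2}$. By Fact~\ref{fact:lag} and a union bound, with probability $1-o(1)$ every Lagrangian subspace contains fewer than $k$ samples, counted with multiplicity.

The number of samples with $|r_\psi(X)|=\epsilon$ is binomial, with mean
\begin{equation}
K\theta\ge\frac{\rho^m\epsilon^{-\kappa}}{2R}.
\end{equation}
This tends to infinity, so by Chebyshev's inequality there are at least $K\theta/2$ such samples with probability $1-o(1)$.

Fix an outcome with both properties, and let $A$ be the set of sampled points $x$ with $|r_\psi(x)|=\epsilon$. Then $\alpha(A)<k=Cn$. Every point lies in some Lagrangian subspace, so no point was sampled $k$ or more times. Therefore
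\begin{equation}
|A|\ge\frac{K\theta}{2k}\ge\frac{\rho^m}{4kR}\,\epsilon^{-\kappa}.
\end{equation}
Since $kR$ is polynomial in $n$, this is at least $2^{cn}\epsilon^{-\kappa}$ for some $c>0$ and all large $n$.
\end{proof}

The main theorem now follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:seed}, we may apply Theorem~\ref{thm:amp} with $\kappa=11/5$. The resulting set has $\alpha(A)\le Cn$, and its size $N$ is at least both $2^{cn}$ and $\epsilon^{-11/5}$. So every $x\in A$ has $|r_\psi(x)|\ge\epsilon\ge N^{-5/11}$. Summing the squares gives
\begin{equation}
\beta(A)\ge N^{1/11}\ge2^{cn/11}\ge2^{c\,\alpha(A)/(11C)}.
\end{equation}
\end{proof}

Applying \eqref{eq:chif} to the indicator of $A$, we see that the states of Theorem~\ref{thm:amp} also satisfy
\begin{equation}\label{eq:colour}
\chi_f\big(B_\epsilon(\psi)\big)\ge\frac{|A|}{\alpha(A)}\ge\frac{2^{cn}}{Cn}\,\epsilon^{-\kappa}.
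\end{equation}
For $\kappa=11/5$ this is the bound stated in the introduction. More generally, for each exponent the relation \eqref{eq:UR} either holds exactly or fails by an exponential factor.

\begin{corollary}\label{cor:equiv}
Fix $\kappa>0$. The following statements are equivalent, where each inequality is required for all $n$ and all $n$-qubit pure states $\ket\psi$.
\begin{enumerate}
\item Inequality \eqref{eq:UR} holds for every weight $w$.
\item Every set $A$ satisfies $\sum_{x\in A}|r_\psi(x)|^\kappa\le\alpha(A)$.
\item For some fixed function $g(k)=2^{o(k)}$, every set $A$ satisfies $\sum_{x\in A}|r_\psi(x)|^\kappa\le g(\alpha(A))$.
\item Every $\epsilon\in(0,1]$ satisfies $\chi_f(B_\epsilon(\psi))\le\epsilon^{-\kappa}$.
\item For some fixed function $g(n)=2^{o(n)}$, every $\epsilon\in(0,1]$ satisfies $\chi_f(B_\epsilon(\psi))\le g(n)\,\epsilon^{-\kappa}$.
\end{enumerate}
All five are false for $\kappa\le11/5$.
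\end{corollary}
\begin{proof}
Indicator weights give $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ is immediate. If (1) holds and $w$ is supported on $B_\epsilon(\psi)$, then $\epsilon^\kappa w(B_\epsilon(\psi))\le\alpha(w)$. By \eqref{eq:chif} this gives (4), and hence (5).

Conversely, suppose that (1) fails. The sets of Theorem~\ref{thm:amp} have $\sum_{x\in A}|r_\psi(x)|^\kappa\ge2^{cn}$ and $\alpha(A)\le Cn$, so (3) fails. By \eqref{eq:colour}, (5) fails as well. The last assertion follows from Proposition~\ref{prop:seed}, because the left side of \eqref{eq:UR} is non-increasing in $\kappa$.
\end{proof}

The value $11/5$ was chosen to keep the numerical estimates short, and a better example in Proposition~\ref{prop:seed} would improve Theorem~\ref{thm:main} directly. We do not know whether the statements of Corollary~\ref{cor:equiv} hold for some finite $\kappa$. If they do, then taking $w=p_\psi$ and using Jensen's inequality gives stabilizer fidelity at least $\gamma^{\kappa/2}$. We also do not know whether $\beta(A)$ is bounded by any function of $\alpha(A)$ alone.

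\appendix

\section{Proof of Theorem~\ref{thm:mass}}\label{app:mass}
In Theorem~\ref{thm:mass} the weight has to be the characteristic distribution itself, so we cannot dilute it. Instead we estimate $\sigma(r_\phi^2)$ directly for a random state $\ket\phi$. We use the following standard inequality.

\begin{fact}[Gaussian hypercontractivity, see Chapter 5 of \cite{Janson}]\label{fact:hyper}
If $Y$ is a real polynomial of degree at most $d$ in independent real Gaussian variables, then $\|Y\|_q\le(q-1)^{d/2}\|Y\|_2$ for all $q\ge2$.
\end{fact}

\subsection{Fourth moments on large affine subspaces}

\begin{lemma}\label{lem:fourth}
Let $b$ be sufficiently large and let $D=2^b$. There is a $b$-qubit pure state $\ket\phi$ such that every affine subspace $S\subseteq\F_2^{2b}$ with $|S|\ge D$ satisfies
\begin{equation}
2.9\,\frac{|S|}{D^2}\le\sum_{x\in S\setminus\{0\}}r_\phi(x)^4\le3.1\,\frac{|S|}{D^2}.
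\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat $|S|=D$, since a larger affine subspace is a disjoint union of affine subspaces of this size. Let $g\in\mathbb{C}^D$ have independent standard complex Gaussian entries, and put $\zeta_x=D^{-1/2}\bra gW_x\ket g$ for $x\ne0$. For small real $t_x$ we have
\begin{equation}
\log\E\exp\Big(\sum_xt_x\zeta_x\Big)=-\log\det\Big(I-D^{-1/2}\sum_xt_xW_x\Big)=\sum_{j\ge1}\frac{\Tr\big[(\sum_xt_xW_x)^j\big]}{jD^{j/2}}.
\end{equation}
So the $\zeta_x$ are centered and uncorrelated with variance $1$, and their joint cumulants of order $j\ge3$ are $O_j(D^{1-j/2})$. Expressing moments through cumulants gives, uniformly in distinct nonzero $x$ and $y$,
\begin{equation}
\E\zeta_x^4=3+O(D^{-1/2}),\qquad\E\zeta_x^4\zeta_y^4=9+O(D^{-1/2}),\qquad\E\zeta_x^8=O(1).
\end{equation}
Hence $Y_S=D^{-1}\sum_{x\in S\setminus\{0\}}\zeta_x^4-3$ has $\|Y_S\|_2=O(D^{-1/4})$. It is a polynomial of degree at most $8$ in the real and imaginary parts of $g$. Markov's inequality and Fact~\ref{fact:hyper} with $q=b^2$ give
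\begin{equation}
\PP\big[|Y_S|>0.05\big]\le\big(O(b^8D^{-1/4})\big)^{b^2}=2^{-\Omega(b^3)}.
\end{equation}
There are at most $2^{2b(b+1)}$ affine subspaces of size $D$. So with probability $1-o(1)$ we have $|Y_S|\le0.05$ for all of them.

Finally let $\ket\phi=g/\|g\|$, so that $r_\phi(x)^4=D^{-2}\zeta_x^4\,(D/\|g\|^2)^4$. As $\|g\|^2/D\to1$ in probability, this state has the required property with probability $1-o(1)$.
\end{proof}

\subsection{Bounding the Lagrangian mass}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
Fix $b\ge3$ and $\ket\phi$ as in Lemma~\ref{lem:fourth}. Taking $S=\F_2^{2b}$ and adding the term $x=0$ shows that
\begin{equation}\label{eq:u}
\frac{3.9}{D}\le u(\phi)\le\frac{4.1}{D}<1.
\end{equation}
Write $r_\phi^2=\delta_0+h$. To bound $\sigma(h)$, let $U$ be a subspace. Exchanging $U$ and $U^\perp$ transposes $M_U(h)$, so we may assume that $|U|\ge D$. For $\pi,\pi'$ as in \eqref{eq:var}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:fourth}, applied to each coset of $U$, give
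\begin{align}
\Big(\sum_xh(x)\sqrt{\pi(x+U)\,\pi'(x+U^\perp)}\Big)^2
&\le\Big(\sum_xh(x)^2\,\pi(x+U)\Big)\Big(\sum_x\pi'(x+U^\perp)\Big)\\
&\le3.1\,\frac{|U|}{D^2}\cdot|U^\perp|=3.1.
\end{align}
Since $\sigma(\delta_0)=1$, we obtain $\sigma(r_\phi^2)\le1+\sqrt{3.1}<2.8$. Equivalently, $\sigma(p_\phi)<2.8/D$.

Let $\ket{\psi_m}=\ket\phi^{\otimes m}$. Then $p_{\psi_m}=p_\phi^{\otimes m}$, and $u(\psi_m)=u(\phi)^m\to0$. Define $c>0$ by $(3.9/D)^{1+c}=2.8/D$. Lemma~\ref{lem:product} and \eqref{eq:u} now give
\begin{equation}
\alpha(p_{\psi_m})\le\Big(\frac{2.8}{D}\Big)^m=\Big(\frac{3.9}{D}\Big)^{(1+c)m}\le u(\psi_m)^{1+c}.
\end{equation}
\end{proof}

\end{document}
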